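\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}

\title{Bayesian Markowitz When Only Portfolio Returns Are Observed}
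\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time mean--variance investment with known volatility, unconstrained positions and a constant unknown drift. The investor sees the returns of only $k$ portfolios at a time, one of which is her own. For $k=1$ she sees nothing but her profit and loss, so every trade is also an experiment. For every prior, number of assets and horizon, we show that the best Sharpe ratio $\mathcal S$ satisfies
\[
\Psi-\sqrt{k\Psi}-\tfrac1{10}\;\le\;\log(1+\mathcal S^2)\;\le\;\Psi ,
\]
where $\Psi$ is the minimum of a relative entropy plus a multiple of a sum of $k$ top eigenvalues. An explicit two-stage policy achieves the lower bound. For $k=1$ and a centered Gaussian prior, $\Psi$ is a water-filling capacity. In that case we also find the second-order term, which shows that the square-root gap cannot be narrowed. If the prior is moreover isotropic, both terms are achieved by small Gaussian action noise followed by the classical Bayesian feedback on one fund.
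\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor who does not know expected returns must learn them while she trades. Whether this creates a conflict between exploring and exploiting depends on what she gets to see. Two lines of work make opposite assumptions.

\begin{enumerate}
\item \textbf{Observed prices.} \citet{defranco2019} solve the Bayesian Markowitz problem, and \citet{au2026} adds the entropy bonus of \citet{wangzhou2020}. Au finds that randomization and learning are orthogonal, because the filter runs on prices and prices ignore the portfolio. \citet{huang2024}, \citet{dai2023} and \citet{chen2026} likewise observe that a price taker gains no information by randomizing.

\item \textbf{Chosen observations.} In sequential design \citep{chernoff1959} and adaptive sensing \citep{ariascastro2013,castro2014}, the agent decides what to measure. Mean--variance bandits bring this feature to portfolio choice, with a one-period objective repeated over many rounds \citep{du2021}.
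\end{enumerate}

Au traces orthogonality to the fact that the investor observes prices rather than portfolio returns. We reverse that assumption. The investor then has the usual feedback of reinforcement learning: her own actions and her own wealth. The posterior covariance becomes a controlled matrix, and the Markowitz problem becomes one of dual control. We ask what Sharpe ratio is still attainable, which policy attains it, and whether action noise now helps.

\subsection{Summary of Results}

Throughout, there are $d$ assets, the vector $\rho$ of market prices of risk is constant with prior $\p$, volatility is known, and positions are unconstrained. The investor watches $k$ portfolios at a time and $\mathcal S_k$ is her best Sharpe ratio. Put
\begin{equation}
\label{eq:Psi}
\Psi_k(T):=\inf_{\q}\Big\{\KL(\q\,\|\,\p)+\frac T2\,\|S_\q\|_{(k)}\Big\},
\qquad
S_\q:=\E_\q[\rho\rho^\top]+\E_\q[\rho]\,\E_\q[\rho]^\top .
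\end{equation}
Here $\|\cdot\|_{(k)}$ is the sum of the $k$ largest eigenvalues, and $\q$ runs over laws with finite second moment.

\begin{enumerate}
\item \textbf{A formula for every prior.} The quantity $\log(1+\mathcal S_k^2)$ lies between $\Psi_k-\sqrt{k\Psi_k}-1/10$ and $\Psi_k$ (Theorem~\ref{thm:main}). The error involves neither $d$ nor any regularity of the prior, and it is of lower order whenever $\Psi_k\gg k$. A worst-case version holds for an arbitrary set of drifts (Theorem~\ref{thm:robust}).

\item \textbf{An explicit policy.} The lower bound is achieved by trading along a fixed schedule of directions and then concentrating on one fund selected by the data (Proposition~\ref{prop:policy}). Positions and wealth stay bounded.

\item \textbf{The second-order term.} For $k=1$ and a nondegenerate centered Gaussian prior,
\[
\log(1+\mathcal S_1^2)=C-\sqrt{n/2}+O(\log(2+n)),
\]
where $C$ is the water-filling capacity and $n$ is an effective number of assets (Theorem~\ref{thm:gauss}). It follows that the coefficient of $\sqrt{\Psi_1}$ in item 1 is best possible.

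\item \textbf{Action noise explores.} For $k=1$ and the prior $\N(0,pI)$, small isotropic noise followed by the one-asset Bayesian feedback achieves the expansion in item 3. When $d\gg pT\gg1$, the optimum of $\log(1+\mathcal S_1^2)$ is about $pT/2$. Directions scheduled in advance give at most $0.172\,pT$, and one fixed fund gives at most $\frac12\log(1+pT)$ (Proposition~\ref{prop:noise}).
\end{enumerate}

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Prices ($k=d$) & Own return ($k=1<d$)\\
\midrule
Posterior dynamics & policy-independent & controlled\\
Action noise affects learning & no \citep{au2026} & yes\\
Matrix norm in $\Psi_k$ & trace & top eigenvalue\\
\bottomrule
\end{tabular}
\end{center}

Our objective is the terminal mean--variance loss, optimized over all policies, including randomized ones. We do not solve the entropy-penalized objective at a fixed temperature.

Several ingredients are classical. The upper bound combines the inequality of \citet{hansen1991} with the Donsker--Varadhan variational principle. A max--min choice of experiment goes back to \citet{chernoff1959}, who treats finitely many hypotheses asymptotically. A short final stage that checks a tentative conclusion is familiar from feedback coding \citep{yamamoto1979}. The step that appears to be new is that one short measurement, in one direction, cancels the accumulated noise for all drifts simultaneously. This is what removes the dimension and the prior from the error. We know of no earlier characterization of the dynamic Markowitz value for $k<d$.

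\subsection{Key Notation}

\begin{center}
\begin{tabular}{p{2cm}p{10.5cm}}
\toprule
$X_t$, $Z_t$ & Discounted wealth, and tracking error $X_t-w$\\
$u$, $\Pi$ & Position, and projection onto the watched portfolios\\
$\xi_t$, $\Lambda_t$ & Accumulated observations, and their information matrix\\
$\QQ$, $\PP_\rho$, $\PP$ & Laws under zero drift, under drift $\rho$, and under the prior\\
$\ell_T(\rho)$, $L$ & Densities of $\PP_\rho$ and $\PP$ with respect to $\QQ$\\
$\Gamma_k(T)$ & $\log(1+\mathcal S_k^2)$ at horizon $T$\\
\bottomrule
\end{tabular}
\end{center}

\section{Problem Formulation}
\label{sec:setup}

\subsection{Market Model}

There is a bank account with rate $r$, and there are $d$ risky assets with drift vector $\mu$ and known invertible volatility matrix $\sigma$. With $\rho:=\sigma^{-1}(\mu-r\mathbf 1)$, whitened excess returns follow $dY_t=\rho\,dt+dW_t$. We measure a position $u\in\R^d$ as $\sigma^\top$ times the discounted dollar holdings. Discounted wealth then satisfies $dX_t=u_t\cdot dY_t$, with $X_0=x_0$.

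\begin{assumption}
The vector $\rho$ is constant in time and independent of $W$. Its prior $\p$ is an arbitrary Borel probability measure on $\R^d$.
\end{assumption}

\subsection{Observations and Wealth Dynamics}

Fix $1\le k\le d$. An \emph{action} is a pair $(u,\Pi)$, where $\Pi$ is an orthogonal projection of rank at most $k$ and $\Pi u=u$. The investor holds $u$ and observes $d\xi_t=\Pi_t\,dY_t$. For $k=d$ she may observe all prices. For $k=1$ and $u\ne0$ we have $d\xi=u\,dX/|u|^2$, so she observes exactly her own return.

Randomized policies are defined by averaging the generator over actions \citep{wzz2020}. Since observations depend on actions, we build the model from a reference measure, as in \citet{fleming1982}.

\begin{definition}[Policy]
\label{def:policy}
A policy consists of a filtered probability space $(\Omega,\F,(\F_t),\QQ)$, a progressively measurable process $\pi_t$ of probability measures on actions, and a continuous local martingale $(X,\xi)$ started at $(x_0,0)$, such that
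\[
d\langle X\rangle_t=\E_{\pi_t}[|u|^2]\,dt,\qquad
d\langle X,\xi\rangle_t=\E_{\pi_t}[u]\,dt,\qquad
d\langle\xi\rangle_t=M_t\,dt,
\]
where $M_t:=\E_{\pi_t}[\Pi]$. With $\Lambda_t:=\int_0^tM_s\,ds$, set
\[
\ell_t(\rho):=\exp\big(\rho\cdot\xi_t-\tfrac12\rho^\top\Lambda_t\rho\big),
\qquad L:=\int\ell_T(\rho)\,\p(d\rho),
\]
and define $d\PP_\rho:=\ell_T(\rho)\,d\QQ$ and $d\PP:=L\,d\QQ$. The policy is \emph{admissible} if $\E_\PP\langle X\rangle_T<\infty$.
\end{definition}

Each $\ell_t(\rho)$ is a true martingale because $M_t$ is bounded. By Girsanov's theorem, $X$ and $\xi$ have drifts $\E_{\pi_t}[u]\cdot\rho$ and $M_t\rho$ under $\PP_\rho$. Point masses $\pi_t$ give ordinary controls, and the filtration may contain private randomness. The integrability condition is the one used by \citet{au2026}.

The matrices $M_t$ and $\Lambda_T/T$ belong to the convex set
\[
\M_k:=\{M=M^\top:\ 0\preceq M\preceq I,\ \tr M\le k\}.
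\]
The polytope $\{x\in[0,1]^d:\sum_i x_i\le k\}$ has $0$--$1$ vertices. Diagonalizing $M$ therefore shows that every $M\in\M_k$ is a finite convex combination of projections of rank at most $k$. Consequently,
\begin{equation}
\label{eq:kyfan}
\max_{M\in\M_k}\tr(MS)=\|S\|_{(k)}\qquad\text{for all }S\succeq0 .
\end{equation}

\subsection{Bayesian Filtering}

The posterior at time $t$ is proportional to $\ell_t(\rho)\,\p(d\rho)$. If $\p=\N(m_0,P_0)$, it is Gaussian with
\[
P_t=(P_0^{-1}+\Lambda_t)^{-1},\qquad m_t=P_t(P_0^{-1}m_0+\xi_t).
\]
Thus $\dot P_t=-P_tM_tP_t$. With observed prices $M_t=I$, and the policy drops out. For $k<d$ it does not.

\subsection{Mean--Variance Objective}

Fix a target $w\ne x_0$ and write $Z_t:=X_t-w$. Following \citet{zhou2000}, we minimize the quadratic loss:
\[
V_k:=\inf_{\text{admissible}}\E_\PP[Z_T^2],
\qquad
\Gamma_k(T):=\log\frac{Z_0^2}{V_k}.
\]
Let $\mathcal S_k$ be the supremum of $\E_\PP[G]/\sqrt{\Var_\PP G}$ over admissible gains $G=X_T-x_0$ with $0<\E_\PP G^2<\infty$. Multiplying all positions by a constant $c$ leaves $\xi$ unchanged, and $\min_c\E_\PP(Z_0+cG)^2=Z_0^2\Var_\PP G/\E_\PP G^2$. Hence
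\[
\Gamma_k(T)=\log(1+\mathcal S_k^2)\ge0 .
\]

\section{Variational Formula and Near-Optimal Policy}
\label{sec:main}

Conditioning the prior on a large ball shows that $\Psi_k(T)$ is finite.

\begin{theorem}[Value of the problem]
\label{thm:main}
For all $1\le k\le d$, all $T>0$ and every prior,
\[
\Psi_k(T)-\sqrt{k\,\Psi_k(T)}-\frac1{10}\;\le\;\Gamma_k(T)\;\le\;\Psi_k(T).
\]
\end{theorem}

\subsection{Upper Bound}

\begin{lemma}
\label{lem:upper}
Every admissible policy satisfies
\[
\E_\QQ[1/L]\le e^{\Psi_k(T)}
\qquad\text{and}\qquad
\E_\PP[Z_T^2]\ge\frac{Z_0^2}{\E_\QQ[1/L]} .
\]
\end{lemma}

\begin{proof}
Let $\q$ have finite second moment, mean $a$, and finite relative entropy. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\log L\ge-\KL(\q\|\p)+a\cdot\xi_T-\tfrac12\tr\big(\Lambda_T\,\E_\q[\rho\rho^\top]\big).
\end{equation}
Equivalently,
\[
1/L\le \ell_T(-a)\,\exp\big(\KL(\q\|\p)+\tfrac12\tr(\Lambda_TS_\q)\big).
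\]
By \eqref{eq:kyfan}, $\tr(\Lambda_TS_\q)\le T\|S_\q\|_{(k)}$. Since $\E_\QQ\ell_T(-a)=1$, the first claim follows.

By Cauchy--Schwarz, $(\E_\QQ\langle X\rangle_T^{1/2})^2\le\E_\PP\langle X\rangle_T\,\E_\QQ[1/L]<\infty$. So $X$ is a true $\QQ$-martingale, by the Burkholder--Davis--Gundy inequality. Therefore $Z_0^2=(\E_\QQ Z_T)^2\le\E_\QQ[LZ_T^2]\,\E_\QQ[1/L]$.
\end{proof}

\subsection{A Two-Stage Policy}
\label{sec:policy}

The Gaussian kernel $g(\Sigma,x):=(\det\Sigma)^{-1/2}\exp(-\frac12x^\top\Sigma^{-1}x)$ satisfies $\partial_\Sigma g=\frac12\nabla_x^2g$. Let $\zeta$ be a continuous local martingale and put $\Sigma_t=\Sigma_0-\langle\zeta\rangle_t$. As long as $\Sigma_t\succ0$, It\^o's formula gives
\begin{equation}
\label{eq:kernel}
dg(\Sigma_t,\zeta_t)=-g(\Sigma_t,\zeta_t)\,\Sigma_t^{-1}\zeta_t\cdot d\zeta_t .
\end{equation}

The policy has as parameters a matrix $M\in\M_k$, a vector $\theta\in\R^d$, and a split $T=t_1+t_2$ with $t_1,t_2>0$. We take $Y$ to be a $\QQ$-Brownian motion and $\xi=\int\Pi\,dY$.

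\medskip\noindent
\emph{Stage 1: $t\le t_1$.} Write $M=\sum_ja_j\Pi_j$ as a convex combination of projections of rank at most $k$. Watch $\Pi_1,\Pi_2,\dots$ in turn, for times $a_1t_1,a_2t_1,\dots$. Then $\Lambda_t$ is deterministic and $\Lambda_{t_1}=t_1M$. Hold
\[
u_t=-Z_t\,\Pi_t\Sigma_t^{-1}\zeta_t,
\qquad
\zeta_t:=\xi_t+t_1M\theta,
\qquad
\Sigma_t:=2t_2I+t_1M-\Lambda_t .
\]

\noindent
\emph{Stage 2: $t>t_1$.} Let $e:=\zeta_{t_1}/|\zeta_{t_1}|$, or a fixed unit vector if $\zeta_{t_1}=0$. Watch only the fund $e$, and hold
\[
u_t=-\frac{Z_t\,y_t}{t_2+T-t}\,e,
\qquad
y_t:=|\zeta_{t_1}|+e\cdot(\xi_t-\xi_{t_1}).
\]

Its performance is governed by the quadratic function
\[
J_{M,\theta}(\rho):=\tfrac12\rho^\top M\rho+\rho^\top M\theta-\tfrac12\theta^\top M\theta .
\]

\begin{proposition}[Guarantee at every drift]
\label{prop:policy}
This policy has bounded positions and bounded wealth. For every $\rho\in\R^d$,
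\[
\E_{\PP_\rho}[Z_T^2]\le\sqrt2\,Z_0^2\exp\Big(\frac{kt_1}{4t_2}-t_1J_{M,\theta}(\rho)\Big).
\]
\end{proposition}

\begin{proof}
\emph{Wealth.} Define
\[
f_t:=
\begin{cases}
2^{-1/2}(2t_2)^{d/2}\,g(\Sigma_t,\zeta_t), & t\le t_1,\\[2pt]
t_2^{1/2}\,g(t_2+T-t,\,y_t), & t\ge t_1,
\end{cases}
\]
where the second kernel is one-dimensional. Both expressions equal $2^{-1/2}\exp(-|\zeta_{t_1}|^2/4t_2)$ at $t_1$. We have $0<f_t\le1$ and $f_T=\exp(-y_T^2/2t_2)$. By \eqref{eq:kernel}, $f$ is a $\QQ$-martingale and $Z_t=Z_0f_t/f_0$. The positions are bounded because $xe^{-x^2/2}$ is bounded, $\Sigma_t\succeq2t_2I$, and $t_2+T-t\ge t_2$.

\emph{Likelihood.} The choice of $e$ gives $\rho\cdot\zeta_{t_1}=(\rho\cdot e)|\zeta_{t_1}|$ for every $\rho$. Using also $\Lambda_T=t_1M+t_2ee^\top$,
\[
\log\ell_T(\rho)=-t_1\rho^\top M\theta-\frac{t_1}2\rho^\top M\rho
+\Big[(\rho\cdot e)\,y_T-\frac{t_2}2(\rho\cdot e)^2\Big].
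\]
The bracket is at most $y_T^2/2t_2$. Hence, on every path and for every $\rho$,
\begin{equation}
\label{eq:key}
\ell_T(\rho)\,f_T\le\exp\Big(-t_1\rho^\top M\theta-\frac{t_1}2\rho^\top M\rho\Big).
\end{equation}
Since $\E_\QQ f_T=f_0$, it follows that
\[
\frac{\E_{\PP_\rho}[Z_T^2]}{Z_0^2}=\frac{\E_\QQ[\ell_T(\rho)f_T^2]}{f_0^2}
\le\frac1{f_0}\exp\Big(-t_1\rho^\top M\theta-\frac{t_1}2\rho^\top M\rho\Big).
\]

\emph{Normalization.} By definition,
\[
f_0=2^{-1/2}\det\Big(I+\frac{t_1}{2t_2}M\Big)^{-1/2}
\exp\Big(-\frac{t_1^2}2\,\theta^\top M(2t_2I+t_1M)^{-1}M\theta\Big).
\]
Apply $\log(1+x)\le x$ to the determinant, and use $t_1M(2t_2I+t_1M)^{-1}M\preceq M$ in the exponent. This gives
\[
f_0\ge2^{-1/2}\exp\Big(-\frac{kt_1}{4t_2}-\frac{t_1}2\theta^\top M\theta\Big),
\]
which completes the proof.
\end{proof}

The noise collected in Stage 1 may be spread over all $d$ coordinates. Once observed, however, it is a single vector of mean square length at most $kt_1$. Stage 2 pays only for that length.

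\begin{remark}[Using the wealth path alone]
\label{rem:strict}
For $k=1$, Definition~\ref{def:policy} lets the investor watch a fund while her position in it is zero. Theorem~\ref{thm:main} does not depend on this. Freeze $u_t$ on a fine grid containing the switching times, and replace any zero value by a small multiple of the watched fund. Then $\xi$ can be read off from $X$, one interval at a time. As the mesh and the small multiple tend to zero, wealth converges uniformly in probability. The limiting wealth is bounded, so we may stop trading on exit from a larger interval. The losses then converge by bounded convergence.
\end{remark}

\subsection{Choice of the Design}

\begin{lemma}[Duality]
\label{lem:dual}
Let $\mathcal Q$ be a nonempty convex set of laws on $\R^d$ with finite second moments. Let $\mathcal I:\mathcal Q\to[0,\infty)$ be convex, and let $t>0$. Then
\[
\inf_{\q\in\mathcal Q}\Big\{\mathcal I(\q)+\frac t2\|S_\q\|_{(k)}\Big\}
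=\max_{M\in\M_k,\ \theta\in\R^d}\ \inf_{\q\in\mathcal Q}\big\{\mathcal I(\q)+t\,\E_\q[J_{M,\theta}]\big\}.
\]
(The proof is in Appendix~\ref{app:dual}.)
\end{lemma}

Take $\mathcal I=\KL(\cdot\|\p)$, on the laws with finite second moment for which it is finite. The function $J=J_{M,\theta}$ is bounded below, and the inner infimum equals $-\log\int e^{-tJ}d\p$. One inequality is Jensen's. For the other, take $\q$ proportional to $e^{-tJ}\mathbf 1_{\{|\rho|\le R\}}\,\p$ and let $R\to\infty$. Thus $\Psi_k$ is also the value of a finite-dimensional problem:
\begin{equation}
\label{eq:dual}
\Psi_k(t)=\max_{M\in\M_k,\ \theta\in\R^d}\Big\{-\log\int e^{-tJ_{M,\theta}(\rho)}\,\p(d\rho)\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:upper}. Write $\Psi=\Psi_k(T)$. If $\Psi\le k$, the lower bound is negative and there is nothing to prove.

Otherwise put $\delta:=\frac12\sqrt{k/\Psi}$, $t_2:=\delta T$ and $t_1:=(1-\delta)T$. Relative entropy is nonnegative, so \eqref{eq:Psi} gives $\Psi_k(t_1)\ge(1-\delta)\Psi$. Choose $(M,\theta)$ optimal in \eqref{eq:dual} at $t=t_1$. The resulting policy is admissible because its positions are bounded. Integrating Proposition~\ref{prop:policy} against $\p$ gives
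\[
\Gamma_k(T)\ge(1-\delta)\Psi-\frac{k(1-\delta)}{4\delta}-\frac{\log2}2
=\Psi-\sqrt{k\Psi}+\frac k4-\frac{\log2}2 .
\]
Finally, $\frac14-\frac12\log2>-\frac1{10}$.
\end{proof}

\subsection{The Prior-Free Problem}

For a nonempty set $K\subset\R^d$, define
\[
\psi_k(K):=\tfrac12\inf\big\{\|S_\q\|_{(k)}:\ \q\text{ finitely supported in }K\big\}.
\]
Let $V_k(K)$ be the infimum of $\sup_{\rho\in K}\E_{\PP_\rho}[Z_T^2]$ over policies with $\E_{\PP_\rho}\langle X\rangle_T<\infty$ for every $\rho\in K$.

\begin{theorem}[Worst-case value]
\label{thm:robust}
With $\psi=\psi_k(K)$,
\[
T\psi-\sqrt{kT\psi}-\frac1{10}\;\le\;\log\frac{Z_0^2}{V_k(K)}\;\le\;T\psi .
\]
The lower bound is achieved by a policy with bounded positions.
\end{theorem}

\begin{proof}
For the upper bound, use any finitely supported $\q$ on $K$ as the prior in Lemma~\ref{lem:upper}. For that prior, $\Psi_k(T)\le\frac T2\|S_\q\|_{(k)}$.

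For the lower bound, apply Lemma~\ref{lem:dual} with $\mathcal I=0$ to the finitely supported laws on $K$. Testing against point masses yields $(M,\theta)$ with $J_{M,\theta}\ge\psi$ on $K$. Now apply Proposition~\ref{prop:policy}, choosing $\delta$ as in the previous proof with $\Psi=T\psi$.
\end{proof}

\section{Gaussian Priors}
\label{sec:gauss}

\subsection{The Leading Term}

\begin{proposition}
\label{prop:gaussPsi}
If $\p=\N(m_0,P_0)$ with $P_0\succ0$, then
\[
\Psi_k(T)=\max_{M\in\M_k}\Big\{\tfrac12\log\det(I+TP_0M)+T\,m_0^\top M(I+2TP_0M)^{-1}m_0\Big\}.
\]
\end{proposition}

\begin{proof}
If $\q$ has mean $a$, then
\begin{equation}
\label{eq:EJ}
\E_\q[J_{M,\theta}]=\tfrac12\tr(MS_\q)-\tfrac12(a-\theta)^\top M(a-\theta).
\end{equation}
So $\max_M\inf_\q\{\KL(\q\|\p)+\frac T2\tr(MS_\q)\}$ lies between the two sides of Lemma~\ref{lem:dual}, and it equals $\Psi_k(T)$.

Among laws with mean $a$ and covariance $B$, the Gaussian one has the least relative entropy to $\p$. Also $S_\q=B+2aa^\top$. The inner problem is therefore to minimize
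\[
\tfrac12\big[\tr\big((P_0^{-1}+TM)B\big)-d-\log\det(P_0^{-1}B)\big]
+\tfrac12(a-m_0)^\top P_0^{-1}(a-m_0)+Ta^\top Ma .
\]
The minimizers are $B=(P_0^{-1}+TM)^{-1}$ and $a=(I+2TP_0M)^{-1}m_0$, and they give the stated value.
\end{proof}

For the rest of this section, $k=1$ and $m_0=0$. Let $p_1,\dots,p_d$ be the eigenvalues of $P_0$. Define the water level $\nu$, the capacity $C$ and the effective number of assets $n$ by
\[
\sum_i\Big(\nu-\frac1{p_i}\Big)^+=T,
\qquad
C:=\frac12\sum_i\log^+(\nu p_i),
\qquad
n:=\frac T\nu=\sum_i\Big(1-\frac1{\nu p_i}\Big)^+ .
\]
Let $\Lambda^*$ be diagonal in the eigenbasis of $P_0$, with entries $\lambda_i^*=(\nu-1/p_i)^+$. It maximizes $\frac12\log\det(I+P_0\Lambda)$ over $\Lambda\succeq0$ with $\tr\Lambda\le T$ \citep[Section 9.4]{cover2006}. Thus $\Psi_1(T)=C$.

\subsection{The Second-Order Term}

\begin{theorem}
\label{thm:gauss}
Let $k=1$ and $\p=\N(0,P_0)$ with $P_0\succ0$. For all $d$ and $T$,
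\[
-\frac{\log2}2\;\le\;\Gamma_1(T)-\Big(C-\sqrt{n/2}\Big)\;\le\;\frac32\log\Big(1+\sqrt{n/2}\Big)+4 .
\]
\end{theorem}

The upper bound rests on the following estimate. It limits how likely a martingale is to end near the origin without concentrating its variance in some direction.

\begin{lemma}
\label{lem:smallball}
Let $\eta$ be a continuous local martingale in $\R^d$ with $\eta_0=0$, and let $a>0$. Then
\[
\E\Big[\exp\Big(\frac{\tr\langle\eta\rangle_T}{4a}-\frac{|\eta_T|^2}{2a}\Big)\,;\ \langle\eta\rangle_T\preceq aI\Big]\le1 .
\]
\end{lemma}

\begin{proof}
Stop at the first time that the top eigenvalue of $\langle\eta\rangle$ exceeds $a$. By \eqref{eq:kernel}, the stopped process $(2a)^{d/2}g(2aI-\langle\eta\rangle_t,\eta_t)$ is a positive local martingale started at $1$. Its terminal expectation is thus at most $1$.

On the event $\langle\eta\rangle_T\preceq aI$, no stopping occurs before $T$. On that event,
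\[
(2aI-\langle\eta\rangle_T)^{-1}\preceq\frac Ia,
\qquad
\det\Big(I-\frac{\langle\eta\rangle_T}{2a}\Big)^{-1/2}\ge\exp\frac{\tr\langle\eta\rangle_T}{4a}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $D:=P_0^{-1}+\Lambda^*$ and $b:=\sqrt{n/2}$. Then
\[
D\succeq\nu I,\qquad D^{-1}\Lambda^*=\Lambda^*/\nu\preceq I,\qquad \tfrac12\log\det(P_0D)=C .
\]

\emph{Lower bound.} Use Proposition~\ref{prop:policy} with $M=\Lambda^*/T$, $\theta=0$ and $t_2=\delta T$. We have $\int e^{-t_1J}d\p=\det(I+t_1P_0M)^{-1/2}$. Since $\log(1-x)\ge-x/(1-\delta)$ for $0\le x\le\delta$,
\[
\tfrac12\log\det(I+t_1P_0M)=C+\tfrac12\sum_i\log\Big(1-\frac{\delta\lambda_i^*}\nu\Big)\ge C-\frac{n\,t_2}{2t_1}.
\]
Choosing $t_2/t_1=(2n)^{-1/2}$ gives
\begin{equation}
\label{eq:split}
\tfrac12\log\det(I+t_1P_0M)-\frac{t_1}{4t_2}\ge C-b .
\end{equation}
This proves the lower bound.

\emph{Upper bound.} Fix an admissible policy. Define
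\[
\eta:=D^{-1/2}\xi,
\qquad
H:=D^{-1/2}(P_0^{-1}+\Lambda_T)D^{-1/2},
\qquad
\tilde n:=\tr\langle\eta\rangle_T .
\]
Then $\langle\eta\rangle_T\preceq H$, $\tilde n\le n$, and $\tr H=d-n+\tilde n$. Gaussian integration gives
\begin{equation}
\label{eq:invL}
1/L=e^{C}(\det H)^{1/2}\exp\big(-\tfrac12\eta_T^\top H^{-1}\eta_T\big).
\end{equation}
Let $h$ be the top eigenvalue of $H$. The function $x-1-\log x$ is nonnegative, so
\[
\log\det H\le\tilde n-n-(h-1-\log h).
\]
For an integer $j\ge1$, consider the event $\{j-1<h\le j\}$. On it, $H\preceq jI$ and $h-1-\log h\ge j-2-\log j$. Also $(\tilde n-n)/2\le(\tilde n-n)/(4j)$, because $\tilde n\le n$. Hence, on this event,
\[
1/L\le e^{C+1}\sqrt j\,\exp\Big(-\frac j2-\frac n{4j}\Big)\exp\Big(\frac{\tilde n}{4j}-\frac{|\eta_T|^2}{2j}\Big).
\]
Applying Lemma~\ref{lem:smallball} with $a=j$ and summing over $j$,
\[
\E_\QQ[1/L]\le e^{C+1}\sum_{j\ge1}\sqrt j\,\exp\Big(-\frac j2-\frac{b^2}{2j}\Big).
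\]
Every exponent is at most $-b$, so the terms with $j\le4b$ contribute at most $8b^{3/2}e^{-b}$. The other terms contribute at most $e^{-b}\sum_jje^{-j/4}\le16e^{-b}$. Therefore
\[
\E_\QQ[1/L]\le16e\,(1+b)^{3/2}e^{C-b}.
\]
Lemma~\ref{lem:upper} and the inequality $1+\log16<4$ finish the proof.
\end{proof}

\begin{remark}[Sharpness]
For $P_0=pI$,
\begin{equation}
\label{eq:iso}
C=\frac d2\log\Big(1+\frac{pT}d\Big),\qquad n=\frac{d\,pT}{d+pT}.
\end{equation}
Let $pT\to\infty$ with $d\ge(pT)^2$. Then $C$ and $n/2$ both equal $pT/2+O(1)$. So $\Gamma_1=\Psi_1-\sqrt{\Psi_1}+O(\log\Psi_1)$. For $k=1$, the coefficient of the square root in Theorem~\ref{thm:main} cannot be reduced.
\end{remark}

\section{Limiting Cases}
\label{sec:limits}

\subsection{Known Drift}

If $\p$ is a point mass at $\rho$, then $\Psi_k(T)=T|\rho|^2$ for every $k$. The classical solution \citep{zhou2000} trades only the fund $\rho$ and has loss $Z_0^2e^{-T|\rho|^2}$. So the upper bound in Theorem~\ref{thm:main} is attained.

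\subsection{Observed Prices: $k=d$}

For $k=d=1$ and $\p=\N(m_0,P_0)$, the exact solution is known \citep[see also][Section 4]{defranco2019,au2026}. Its feedback is $u_t=-m_tZ_t/(1+2P_t(T-t))$, and its value is
\begin{equation}
\label{eq:oneasset}
\frac{V_1}{Z_0^2}=\frac{\sqrt{1+2P_0T}}{1+P_0T}\,\exp\Big(-\frac{m_0^2T}{1+2P_0T}\Big).
\end{equation}
Comparing with Proposition~\ref{prop:gaussPsi}, we find $\Psi_1-\Gamma_1=\frac12\log\frac{1+2P_0T}{1+P_0T}$, which lies in $[0,\frac12\log2]$.

\subsection{Long Horizon: $T\to\infty$}

\begin{corollary}
For every prior, $\Gamma_k(T)/T\to\psi_k(K)$, where $K$ is the support of $\p$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:robust}. For the upper bound, take a finitely supported law on $K$. Replace each atom by the prior conditioned on a ball of radius $\varepsilon$ around it. The resulting law $\q$ has finite relative entropy, so $\limsup\Psi_k(T)/T\le\frac12\|S_\q\|_{(k)}$. Let $\varepsilon\to0$ and take the infimum over the original law.
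\end{proof}

If $K$ is convex, then $S_\q\succeq2aa^\top$ with $a=\E_\q[\rho]\in K$. The rate is then $\operatorname{dist}(0,K)^2$ for every $k$, so observing prices adds nothing at this order.

If $K$ is the centered sphere of radius $s$, then $\|S_\q\|_{(k)}\ge\frac kd\tr S_\q\ge ks^2/d$. Equality holds for the uniform law on the $2d$ points where the sphere meets the coordinate axes. The rate is $ks^2/(2d)$, so own-return feedback loses exactly a factor $d$.

\section{Discussion}
\label{sec:discussion}

\subsection{Action Noise as Exploration}

Entropy-regularized policies place Gaussian noise around a mean position. We now measure what such noise contributes when only the portfolio return is seen.

\begin{proposition}
\label{prop:noise}
Let $k=1$ and $\p=\N(0,pI)$, with $C$ and $n$ as in \eqref{eq:iso}.
\begin{enumerate}
\item[(i)] Let $t_2/t_1=(2n)^{-1/2}$ and $\varsigma>0$. On $[0,t_1]$, draw positions from $\N(0,\varsigma^2I)$. On $(t_1,T]$, apply the one-asset feedback behind \eqref{eq:oneasset} to the fund $m_{t_1}/|m_{t_1}|$. This policy is admissible, and
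\[
\E_\PP[Z_T^2]\le(Z_0^2+d\varsigma^2T)\,e^{-C+\sqrt{n/2}} .
\]
\item[(ii)] An admissible policy with deterministic $\Lambda_T$ has $\E_\PP[Z_T^2]\ge Z_0^2\,e^{-(3-2\sqrt2)\,pT}$.
\item[(iii)] An admissible policy that only ever watches one fixed fund has $\E_\PP[Z_T^2]\ge Z_0^2(1+pT)^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the first stage, $M_t=I/d$ and the mean position is zero. So $X$ and $\xi$ are independent Brownian motions under $\QQ$. The likelihood depends only on $\xi$, so they remain independent under $\PP$, and $\E_\PP Z_{t_1}^2=Z_0^2+d\varsigma^2t_1$. The posterior at $t_1$ is $\N(m,PI)$, where $P=(1/p+t_1/d)^{-1}$ and $m\sim\N(0,(p-P)I)$.

In the second stage, the scalar position has the form $u=-\kappa\hat mZ$, where $\hat m$ is the posterior mean of the fund's drift and $0<\kappa\le1$. The drift of $Z^2$ under $\PP$ is $u^2+2u\hat mZ\le-u^2$. Localization gives $\E_\PP\int_{t_1}^Tu^2dt\le\E_\PP Z_{t_1}^2$, so the policy is admissible.

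Apply \eqref{eq:oneasset} with prior $\N(|m|,P)$ and horizon $t_2$, and average over $m$:
\[
\E_\PP[Z_T^2]=(Z_0^2+d\varsigma^2t_1)\,\frac{\sqrt{1+2Pt_2}}{1+Pt_2}\,\Big(\frac{1+2Pt_2}{1+2pt_2}\Big)^{d/2}.
\]
The middle factor is at most $1$. The last factor equals
\[
\Big(\frac Pp\Big)^{d/2}\Big(1+\frac{t_1/d}{1/p+2t_2}\Big)^{d/2}
\le\Big(1+\frac{pt_1}d\Big)^{-d/2}e^{t_1/4t_2}.
\]
Now use \eqref{eq:split}.

(ii) If $\Lambda_T$ is deterministic, the bounded martingales $\exp(iv\cdot\xi_t+\frac12v^\top\Lambda_tv)$, $v\in\R^d$, show that $\xi_T\sim\N(0,\Lambda_T)$ under $\QQ$. Let $\lambda_j$ be the eigenvalues of $\Lambda_T$. Integrating \eqref{eq:invL} gives
\[
\log\E_\QQ[1/L]=\sum_j\phi(p\lambda_j),\qquad \phi(x):=\log\frac{1+x}{\sqrt{1+2x}}.
\]
We have $\phi(0)=0$ and $\phi'(x)=x/((1+x)(1+2x))\le3-2\sqrt2$. Since $\sum_j\lambda_j\le T$, Lemma~\ref{lem:upper} gives the claim.

(iii) Here $\Lambda_T$ has rank at most one, so $1/L\le\det(I+p\Lambda_T)^{1/2}\le\sqrt{1+pT}$. Apply Lemma~\ref{lem:upper}.
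\end{proof}

If $d\varsigma^2T\le Z_0^2$, the logarithm of the loss in (i) is within $O(\log(2+n))$ of the optimum, by Theorem~\ref{thm:gauss}. The noise is useful because it spreads the observations over all directions. The deterministic rotation of Section~\ref{sec:policy} achieves the same.

Spreading is not sufficient, however. Pure noise over the whole horizon collects the largest possible mutual information $C$, yet it falls under (ii). When $d\gg pT\gg1$, every policy covered by (ii) forfeits more than $65\%$ of the optimal exponent. The final choice of fund must depend on the data.

\subsection{On Robustness}

\citet{au2026} notes that action entropy supplies no adversary for a Donsker--Varadhan duality. The prior does supply one. By Lemma~\ref{lem:dual}, $\Psi_k$ is the value of a zero-sum game. The investor picks a design $M$ and a reference drift $\theta$, while an opponent distorts the prior and pays relative entropy. Theorem~\ref{thm:main} shows that the Bayesian problem has the value of this game, up to the stated error.

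\subsection{Exponential Utility}

Inequality \eqref{eq:key} is not tied to quadratic loss. Let $\Phi_k(T)$ be defined by \eqref{eq:Psi} with $S_\q$ replaced by $\E_\q[\rho\rho^\top]$.

\begin{proposition}
For every prior, the supremum of the certainty equivalent $-\log\E_\PP e^{-(X_T-x_0)}$, over policies for which $X$ is a $\QQ$-martingale, lies between $\Phi_k(T)-\sqrt{2k\Phi_k(T)}$ and $\Phi_k(T)$.
\end{proposition}

\begin{proof}
Jensen's inequality gives $\E_\QQ[Le^{-(X_T-x_0)}]\ge\exp(\E_\QQ\log L)$. By \eqref{eq:jensen}, $\E_\QQ\log L\ge-\Phi_k(T)$. This is the upper bound.

For the lower bound we may assume $\Phi:=\Phi_k(T)>2k$, since otherwise not trading suffices. Take $t_2=\delta T$ with $\delta=\sqrt{k/(2\Phi)}$. Apply the minimax theorem of Appendix~\ref{app:dual} directly on $\M_k$, and argue as for \eqref{eq:dual}. This yields $M$ with $\int e^{-t_1\rho^\top M\rho/2}\,d\p\le e^{-(1-\delta)\Phi}$.

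Watch the same portfolios as in Section~\ref{sec:policy}, with $\theta=0$. Hold $\Pi_t\xi_t/t_2$ in Stage 1 and $y_te/t_2$ in Stage 2. By It\^o's formula,
\[
X_T-x_0=\frac{y_T^2-\E_\QQ y_T^2}{2t_2},\qquad \E_\QQ y_T^2\le kt_1+t_2 .
\]
By \eqref{eq:key}, the certainty equivalent is at least
\[
(1-\delta)\Phi-\frac{k(1-\delta)}{2\delta}-\frac12=\Phi-\sqrt{2k\Phi}+\frac{k-1}2 . \qedhere
\]
\end{proof}

\section{Conclusion}

When an investor sees only the portfolios she chooses, learning and trading cannot be separated. With a constant drift and known volatility, the logarithmic value of the resulting Markowitz problem is nevertheless given by one variational formula, up to a square-root error that is uniform over priors and dimensions. For own-return feedback and centered Gaussian priors, the formula is a Shannon capacity, and the square-root correction is determined as well. If such a prior is isotropic, Gaussian action noise followed by the classical feedback achieves both terms.

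\begin{remark}[Beyond constant drift]
Stage 2 needs the drift to be the same as in Stage 1, and it needs the freedom to hold an arbitrary fund. Mean-reverting drifts and portfolio constraints remove these two properties, respectively. We leave both cases open.
\end{remark}

\appendix

\section{Proof of the Duality Lemma}
\label{app:dual}

We use the following form of the minimax theorem of \citet{fan1953}. Let $\mathcal C$ be a compact convex subset of a Euclidean space, and let $\mathcal Q$ be a convex set. Let $F:\mathcal C\times\mathcal Q\to\R$ be continuous and concave in its first argument, and convex in its second. Then $\max_{\mathcal C}\inf_{\mathcal Q}F=\inf_{\mathcal Q}\max_{\mathcal C}F$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Denote the left side of the lemma by $\beta\in[0,\infty)$. By \eqref{eq:EJ} and \eqref{eq:kyfan}, the right side is at most $\beta$. For the converse, put $R:=2\beta/t$ and define
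\begin{gather*}
\mathcal C:=\Big\{(M,v,c):\ M\in\M_k,\ c\le R,\ \begin{pmatrix}M&v\\ v^\top&c\end{pmatrix}\succeq0\Big\},\\
F(M,v,c;\q):=\mathcal I(\q)+t\,\E_\q\big[\tfrac12\rho^\top M\rho+\rho\cdot v-\tfrac12c\big].
\end{gather*}
The set $\mathcal C$ is compact and convex. The function $F$ is affine in $(M,v,c)$ and convex in $\q$.

Fix $\q$ with mean $a$. We claim that $\max_{\mathcal C}F\ge\beta$.
\begin{itemize}
\item If $|a|^2\le R$, let $M$ attain \eqref{eq:kyfan} for $S_\q$, and take $v=Ma$ and $c=a^\top Ma\le R$. Then $F=\mathcal I(\q)+\frac t2\|S_\q\|_{(k)}\ge\beta$.
\item If $|a|^2>R$, take $M=aa^\top/|a|^2$, $v=0$ and $c=0$. Then $F\ge t|a|^2/2\ge\beta$.
\end{itemize}

By the minimax theorem, some $(M,v,c)\in\mathcal C$ has $F\ge\beta$ for all $\q$. Since the block matrix is positive semidefinite, $v=M\theta$ for some $\theta$, and $c\ge\theta^\top M\theta$. Hence $\mathcal I(\q)+t\,\E_\q[J_{M,\theta}]\ge F\ge\beta$ for all $\q\in\mathcal Q$.
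\end{proof}

\end{document}
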